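# Product-Form Cholesky and QR Factorizations with Threshold Pivoting at Nearly the Cost of Nested Dissection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods for second-order cone programming (SOCP) factor their normal equations in an order chosen for sparsity, and the factor $L$ in $LDL^T$ can then grow without bound. Pivoting bounds $L$ but can make it completely dense. We show that this fill need not be computed or stored. Let a matrix $B$ be given with a tree decomposition of its row-column graph, of degree at most three and with bag sizes $f_v$. Let $W=\sum_v f_v^3$ and let $u$ be the unit roundoff. If $Wu\log(1/u)$ is sufficiently small, then $O(W\log(1/u))$ floating-point operations yield a normwise backward stable QR factorization of $B$ with threshold column pivoting, in product form. The corresponding Cholesky factor of $B^TB$ satisfies $|l_{ij}|\le 3$. The result applies to SOCP at every interior point and with any number of large cones. A randomized variant finds, in $O(W)$ operations, a strong rank-revealing factorization for a prescribed tolerance sufficiently above the rounding level. Under the orthogonal vectors conjecture, no comparable bound holds for exact pivoting.

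**Key words.** Product-form factorization, column pivoting, sparse rank-revealing QR, second-order cone programming

## 1. Introduction

An iteration of an interior point method for SOCP requires the solution of normal equations with matrix $AFA^T$. A large cone makes this matrix dense even when $A$ is sparse. Goldfarb and Scheinberg [9] showed that, when there are few large cones, the factorization $LDL^T$ can still be obtained cheaply by keeping $L$ as a product of simple matrices. They proved that $L$ stays bounded as the duality gap $\mu$ tends to zero, provided that the iterates approach a strictly complementary solution at the rate $O(\mu)$. They also exhibited an interior trajectory on which $L$ is unbounded.

Such a theorem is needed because sparsity dictates the order of elimination. If the largest diagonal element is always taken as the pivot, then $|l_{ij}|\le1$ for every positive semidefinite matrix. For a matrix $B^TB$ this rule is the column pivoting of Businger and Golub [2], the standard tool for rank-deficient least squares problems. However, it can turn a factor with no fill into a completely dense one.

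Sparse methods have therefore restricted pivoting. Heath's method [12], used in SuiteSparseQR [4], keeps the fill-reducing order and sets aside columns that become small. It can miss a rank deficiency, and Foster and Davis [7] check its result afterwards by subspace iteration. Pierce and Lewis [15] combine restricted pivoting with condition estimation. Tournament pivoting [10] is aimed at selecting a small number of columns. The strong rank-revealing algorithm of Gu and Eisenstat [11] has worst-case guarantees but treats the matrix as dense. Solomonik [18] gives fast exact factorizations for matrices of small treewidth, and leaves open their stability and their combination with pivoting. To our knowledge, no earlier method guarantees either global threshold column pivoting or strong rank revelation, for arbitrary rank, at close to the cost of nested dissection.

We show that both are possible in product form. The input is a matrix $B$ with $m$ columns and a tree decomposition, which determines the usual estimates $W$ of multifrontal work and $Z$ of storage. For a two-dimensional grid, $W=O(m^{3/2})$ and $Z=O(m\log m)$.

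Our main result, Theorem 1 with Corollary 1, is a deterministic, normwise backward stable algorithm in which every pivot is within a constant factor of the largest remaining column norm in the whole matrix. It needs $O(W\log(1/u))$ operations and $O(Z\log(1/u))$ storage, provided that $Wu\log(1/u)$ is sufficiently small. Solves with the product form are also backward stable. For SOCP this gives a bound on $L$ that depends on neither the data nor the iterate. Theorem 3 gives a randomized $O(W)$ algorithm for strong rank revelation at a given tolerance, which must exceed the rounding level by a polynomial factor.

The method rests on a representation of the remaining matrix in which the columns belonging to one node of the tree, the *center*, are available explicitly. Small orthogonal transformations move the center to a neighboring node without enlarging the representation. One tour of the tree thus costs $O(W)$, and it can inspect every column and eliminate any of them.

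Several ingredients come from earlier work. Nested orthonormal bases are used in solvers for hierarchically semiseparable matrices [3], whose stability is studied in [20]. Moving an orthogonality center is standard for tensor networks [17]. Sweeps with decreasing thresholds are used in submodular maximization [1]. Section 4.3 uses volume sampling [5] and the sampling of determinantal processes by elimination [16].

Section 2 defines $W$ and $Z$ and writes the SOCP normal equations in terms of a sparse matrix $B$. Section 3 develops the factorization, and Section 4 analyzes it. Section 5 shows why explicit storage and exact pivoting have to be given up. All error bounds are worst-case bounds in norm, and we report no experiments.

## 2. Sparsity in second-order cone programming

### 2.1. Tree decompositions

A *tree decomposition* of a graph is a tree with a nonempty set of vertices, called a *bag*, at each node. The bags containing a given vertex must form a nonempty subtree, and the two ends of each edge of the graph must lie in a common bag. We require the tree to have degree at most three. If $f_v$ is the size of the bag at node $v$, we put

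$$W=\sum_v f_v^3,\qquad Z=\sum_v f_v^2 .$$

The graph of $B\in\mathbf R^{p\times m}$ has a vertex for each row and each column, and an edge for each nonzero. A tree decomposition of this graph is part of the input. Note that $m\le Z\le W$, and that a dense row or column adds at most one to each $f_v$.

A sparse positive definite matrix $M$, with a tree decomposition of its usual graph, also fits this setting. Compute an unpivoted Cholesky factorization $M=B^TB$ from the leaves to a root. Row $j$ of $B$ is supported in the highest bag containing $j$. Adding each row to that bag at most doubles $f_v$.

### 2.2. The scaling matrix F

Consider an SOCP with constraints $\sum_{i=1}^N A_ix_i=b$, where $x_i$ lies in a second-order cone of dimension $n_i$ and $A=[A_1,\ldots,A_N]$ has full row rank $m$. For the primal, dual and Nesterov-Todd directions, $F$ is block diagonal [9], with blocks

$$F_i=ww^T+\tfrac12\,(w_0^2-\|\bar w\|^2)\,\mathrm{diag}(-1,I).$$

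Here $w=(w_0,\bar w)$ is an interior point of the $i$-th cone. Put

$$\lambda_\pm=\tfrac12(w_0\pm\|\bar w\|)^2,\qquad \lambda_0=\sqrt{\lambda_+\lambda_-},\qquad q_\pm=\tfrac1{\sqrt2}\,(1,\pm\bar w/\|\bar w\|),$$

with $q_\pm=0$ if $\bar w=0$ or $n_i=1$. Then

$$F_i=\lambda_0I+(\lambda_+-\lambda_0)q_+q_+^T-(\lambda_0-\lambda_-)q_-q_-^T. \tag{1}$$

Let $\beta^2=\sum_i\|F_i\|\,\|A_i\|_F^2$, where $\|\cdot\|$ is the spectral norm. Define $B=[B_t,B_y]$, acting on $(t,y)\in\mathbf R^N\times\mathbf R^m$, by giving it the following $n_i+2$ rows for each cone:

$$\begin{pmatrix}\sqrt{\lambda_0}\,A_i^Ty-\beta\sqrt{1-\lambda_-/\lambda_0}\;q_-t_i\\ \beta\sqrt{\lambda_-/\lambda_0}\;t_i\\ \sqrt{\lambda_+-\lambda_0}\;q_+^TA_i^Ty\end{pmatrix}. \tag{2}$$

This is a square-root version of the kind of sparse expansion used in [6].

For a partitioned matrix $Y=[Y_1,Y_2]$, write $\Gamma(Y)=Y_2^TPY_2$, where $P$ projects orthogonally onto the complement of the range of $Y_1$. This is the Gram matrix that remains after the columns of $Y_1$ have been eliminated.

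The *graph of the SOCP* has a vertex for each equality constraint, each variable and each cone. A variable is joined to its cone and to the constraints in which it occurs.

**Lemma 1.** *The matrix (2) satisfies $B_t^TB_t=\beta^2I$, $\|B_y\|_F\le\beta$ and $\Gamma(B)=AFA^T$. A tree decomposition of the graph of the SOCP yields one of the graph of $B$ with bags at most four times as large.*

*Proof.* The columns of $B_t$ have norm $\beta$ and disjoint supports. The matrix $B_y^TB_y$ is obtained from $AFA^T$ by omitting the last term of (1), so its trace is at most $\beta^2$. Projecting out the column of $t_i$ subtracts $(\lambda_0-\lambda_-)(q_-^TA_i^Ty)^2$ from $\|B_yy\|^2$, which restores that term.

Identify the variables with the corresponding rows of $B$, and the constraints with the columns of $B_y$. Put $t_i$ and the last two rows of (2) in every bag that contains cone $i$ or one of its variables, and delete the cone vertices. The bags chosen for cone $i$ form a subtree, and every nonzero of $B$ is covered. □

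## 3. Product-form factorizations

In this section arithmetic is exact. Fix a root of the tree. The *owner* of a column is the node nearest the root whose bag contains it. We attach a variable $x_j$ to each column not yet eliminated, and regard the rows of a matrix as linear functions of $x$.

### 3.1. Frontal forms

Choose a node as the center and direct all tree edges toward it. A *frontal form* consists of the following data.

- Each edge carries a vector of linear functions of $x$, called its *state*. Its dimension is at most the size of the intersection of the two bags.
- The *local vector* $\xi_v$ of node $v$ consists of the remaining variables owned by $v$ and the states of the edges entering $v$. Its dimension is at most $4f_v$.
- If $v$ is not the center, the state of the edge leaving $v$ is $T_v\xi_v$, where $T_v$ has orthonormal rows.
- Each node has a dense block $B_v$ acting on $\xi_v$. It has at most $4f_v$ rows, or $5f_v$ if $v$ is the center.

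Empty vectors and matrices are allowed. Write $\xi_v=\Phi_vx$. The matrix *represented* by the form is obtained by stacking the matrices $B_v\Phi_v$.

**Lemma 2.** *Each $\Phi_v$ has orthonormal rows. If the center owns column $j$, then column $j$ of the represented matrix is the corresponding column of the center's block, padded with zeros.*

*Proof.* By induction toward the center, the state leaving $v$ consists of orthonormal functions of the variables owned on $v$'s side of that edge. Indeed, the parts of $\xi_v$ depend on disjoint sets of variables, and $T_v$ has orthonormal rows. In particular, no state depends on a variable owned by the center. □

We use three operations.

**Pivot.** Let the center $v$ own a nonzero column $j$, and list $x_j$ first in $\xi_v$. A Householder reflection gives

$$Q^TB_v=\begin{bmatrix}\alpha&r^T\\0&B'\end{bmatrix}. \tag{3}$$

Record the function $(\alpha,r^T)\xi_v$ as the next row of the triangular factor. Replace $B_v$ by $B'$ and delete $x_j$. By Lemma 2, this is one step of Householder QR on the whole represented matrix. It costs $O(f_v^2)$ operations.

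**Move.** Let $v$ be the center and $v'$ a neighbor. Write $\xi_v=(s,g)$, where $s=T_{v'}\xi_{v'}$. A QR factorization gives

$$Q^TB_v=\begin{bmatrix}X_1&X_2\\0&X_3\\0&0\end{bmatrix}, \tag{4}$$

where $X_1$ has at most $\dim s$ rows and $X_3$ has at most $\dim g$ rows. A QR factorization of $X_2^T$ gives $X_2=YT$, where $T$ has orthonormal rows, and no more rows than $X_2$. Reverse the edge, drop the zero rows, and set

$$\begin{aligned}&\xi_v:=g,\qquad T_v:=T,\qquad B_v:=X_3,\\ &\xi_{v'}:=(\xi_{v'},\,Tg),\qquad B_{v'}:=\begin{bmatrix}B_{v'}&0\\X_1T_{v'}&Y\end{bmatrix}.\end{aligned} \tag{5}$$

The new state $Tg$ has dimension at most $\dim s$, so (5) is a frontal form centered at $v'$. Since $X_1s+X_2g=X_1T_{v'}\xi_{v'}+Y(Tg)$, the represented matrix has undergone only an orthogonal transformation of its rows. The cost is $O(f_v^3+f_{v'}^3)$.

**Initialization.** Assign each nonzero of $B$ to one node whose bag contains its row and column, and process the nodes from the leaves to the root. At node $v$, let $y_v$ list the variables whose columns lie in the bags of both $v$ and its parent. Let $\xi_v$ list the variables owned by $v$ and the states from its children. Node $v$ does the following.

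1. It collects its assigned nonzeros and the rows passed by its children, as functions of $(y_v,\xi_v)$, and joins pieces of the same row of $B$. A row is *open* if it is a piece of a row of $B$ that also lies in the parent's bag. Otherwise it is *closed*.
2. It applies (4) to the closed rows, with $(y_v,\xi_v)$ in place of $(s,g)$, and keeps $B_v:=X_3$.
3. It stacks $[X_1,X_2]$ and the open rows, and factors their $\xi_v$-part as $YT_v$. It passes these rows to the parent as functions of $y_v$ and the state $T_v\xi_v$.

The pieces joined in step 1 occupy different positions, so no arithmetic is needed. Only complete rows are mixed in step 2. Step 3 passes at most one row for each row or column common to the two bags, which gives the required bound on the state. Nothing is passed from the root.

Each node handles matrices of dimension $O(f_v)$. Hence $O(W)$ operations produce a frontal form centered at the root. It represents $Q^TB$ for some orthogonal $Q$, apart from zero rows.

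### 3.2. The algorithm and its product form

A *tour* is a depth-first walk from the root that crosses every edge twice. Since the tree has degree at most three, the moves of a tour cost $O(W)$. All pivots together cost $O(W)$, because node $v$ owns at most $f_v$ columns.

Given thresholds $\theta_1>\cdots>\theta_K>0$, the algorithm is

$$\begin{aligned}&\text{initialize};\\&\text{for }k=1,\ldots,K\text{, move the center along a tour, and at each node:}\\&\qquad\text{while the node owns a remaining column of norm}\ge\theta_k\text{, pivot on it.}\end{aligned} \tag{6}$$

By Lemma 2, the norms needed at $v$ can be recomputed in $O(f_v^2)$ operations on each visit and after each pivot.

Consider any run of $K\ge1$ tours, with pivots chosen in any way. Let $\Pi$ list the pivot columns first, in order, and let $R=[R_{11},R_{12}]$ be the upper trapezoidal matrix of recorded rows. The associated Cholesky factors are

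$$D=\mathrm{diag}(r_{ii}^2),\qquad L=R^T\mathrm{diag}(r_{ii})^{-1}.$$

Let $\bar R=\begin{bmatrix}R_{11}&R_{12}\\0&I\end{bmatrix}$. We never form this matrix. Instead we store the matrix $G$ of the following square system, whose unknowns are $x$ and all the states ever created:

$$\begin{aligned}s-T\xi&=0&&\text{for each state }s\text{, created as }T\xi,\\(\alpha,r^T)\xi&=z_i&&\text{for the }i\text{-th pivot},\\x_j&=z_j&&\text{for each column that was never a pivot.}\end{aligned} \tag{7}$$

Here $x$ is indexed in the order $\Pi$, and each $\xi$ is the local vector at the time of the operation.

**Lemma 3.** *The matrix $G$ has $O(KZ)$ nonzeros and is triangular after a symmetric permutation. Eliminating the states from $G$ gives $\bar R$.*

*Proof.* A state created at $v$ contributes $O(f_v^2)$ nonzeros, and a pivot contributes $O(f_v)$. The last assertion is the definition of $\bar R$.

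Say that a variable *expires* when it is eliminated, and that a state expires when its edge is next crossed. Order the unknowns by time of expiry. Follow them by the surviving states, in order of increasing distance from the center, and then by the surviving variables.

A pivot equation involves its own variable and unknowns that come later. If a state $s$ leaves $v$, no component of $\xi_v$ can expire until the center returns to $v$, and $s$ expires on that return. If $s$ survives, so do those components, and they also come later. □

Thus systems with $\bar R$ or $\bar R^T$ are solved by substitution with $G$ or $G^T$ in $O(KZ)$ operations. Equivalently, $\bar R^{-1}$ is a submatrix of a product of elementary matrices with $O(KZ)$ nontrivial entries. This is our product form. The Householder vectors also occupy $O(KZ)$ locations.

**Table 1.** Cost of $K$ tours

| Structure | Operations | Storage |
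|---|---|---|
| treewidth $w$ | $O(K(p+m)w^2)$ | $O(K(p+m)w)$ |
| 2D grid, local stencil, $p=O(m)$ | $O(Km^{3/2})$ | $O(Km\log m)$ |
| 3D grid, local stencil, $p=O(m)$ | $O(Km^2)$ | $O(Km^{4/3})$ |

The first line of Table 1 uses a decomposition merged into $O((p+m)/w)$ bags of size $O(w)$. The others use nested dissection [8]. Dense pivoted QR of a square matrix takes $\Theta(m^3)$ operations and $\Theta(m^2)$ storage.

## 4. Analysis

We use the standard model of floating-point arithmetic with unit roundoff $u$, without overflow or underflow. The letter $c$ denotes absolute constants whose value may change. For a run of $K$ tours put

$$\varepsilon=c_0KWu,$$

where $c_0$ is a sufficiently large absolute constant. We assume that $B\neq0$ and $\varepsilon\le1$.

### 4.1. Rounding errors

We need the following standard facts for matrices of dimension $O(f)$ [13, Sections 3.5 and 19.3].

- The triangular factor computed by Householder QR of $X$ equals $Q^T(X+\Delta X)$, where $Q$ is exactly orthogonal and $\|\Delta X\|_F\le cf^3u\|X\|_F$. For a single Householder step, $f^2$ may replace $f^3$.
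- The explicitly computed orthogonal factor differs from $Q$ by at most $cf^3u$ in the Frobenius norm.
- The error in a computed product $XY$ is at most $cfu\|X\|_F\|Y\|_F$.

From now on, the represented matrix and $R$ are defined by the computed blocks and the *exactly* orthonormal matrices $T_v$. The stored version of $T_v$ is within $cf_v^3u$ of the exact one.

**Lemma 4.** *A floating-point run of $K$ tours, with pivots chosen in any way, is a sequence of exact orthogonal row transformations and eliminations, interrupted by perturbations of the remaining matrix. The Frobenius norms of these perturbations sum to at most $\varepsilon\|B\|_F/2$. Hence*

$$Q^T(B+E)\Pi=\begin{bmatrix}R_{11}&R_{12}\\0&C\end{bmatrix},\qquad \|E\|_F\le\tfrac12\varepsilon\|B\|_F, \tag{8}$$

*where $Q$ is orthogonal and $C$ is the represented matrix, padded with zero rows.*

*Proof.* Let $\nu^2$ be the sum of the squared Frobenius norms of the blocks. By Lemma 2, $\nu$ is the Frobenius norm of the represented matrix, and a change in a block changes that matrix by the same amount in this norm.

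A move has three sources of error: the factorization (4), the factorization $X_2=YT$, and the product $X_1T_{v'}$. By the facts above, they amount to perturbations of total norm at most $c(f_v^3+f_{v'}^3)u\nu$. A pivot contributes at most $cf_v^2u\nu$.

During initialization, include in $\nu^2$ the squared coefficients of the passed rows and the squares of the nonzeros not yet collected. Joining pieces leaves $\nu$ unchanged, and $(y_v,\xi_v)$ consists of orthonormal functions of $x$. An error in an open row is an error in the corresponding row of $B$. Thus node $v$ contributes at most $cf_v^3u\nu$.

Exact operations do not increase $\nu$, and the relative sizes of all perturbations sum to at most $cKWu\le\varepsilon/4$. Their norms therefore sum to at most $(e^{\varepsilon/4}-1)\|B\|_F\le\varepsilon\|B\|_F/2$. Carrying each perturbation back through the preceding orthogonal transformations gives (8). □

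**Lemma 5.** *Let $Y=[Y_1,Y_2]$, where $Y_1$ has full column rank and smallest singular value $\sigma$. If $\|E\|\le e<\sigma$, then*

$$\|\Gamma(Y+E)-\Gamma(Y)\|\le \|Y_2\|^2e/\sigma+2e\|Y_2\|+e^2 .$$

*Proof.* Partition $E=[E_1,E_2]$, and let $P$ and $\tilde P$ be the projectors belonging to $Y_1$ and $Y_1+E_1$. They have equal rank, so

$$\|\tilde P-P\|=\|\tilde P(I-P)\|=\|\tilde PY_1Y_1^+\|=\|\tilde PE_1Y_1^+\|\le e/\sigma .$$

Now expand $(Y_2+E_2)^T\tilde P(Y_2+E_2)-Y_2^TPY_2$. □

### 4.2. Numerical analysis of the pivoted factorization

The following theorem makes no assumption on the rank or the condition number of $B$.

**Theorem 1.** *Let $\theta_0>\cdots>\theta_K>0$ be floating-point numbers such that $\theta_0$ is at least the largest column norm of $B$ and $\theta_{k-1}\le\rho\theta_k$ for all $k$. Suppose that $\varepsilon\le1$ and $\Delta:=\varepsilon\|B\|_F<\theta_K$. Then algorithm (6) takes $O(KW)$ operations and $O(KZ)$ storage, and produces a factorization (8) with the following properties.*

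*(i) Every column of $C$ has norm at most $\theta_K+\Delta$.*

*(ii) For each pivot $i$ and each $j>i$, the part of column $j$ of the right-hand side of (8) in rows $i,\ldots,p$ has norm at most $\rho'|r_{ii}|$, where*

$$\rho'=\frac{\rho\theta_K+\Delta}{\theta_K-\Delta}.$$

*In particular, all elements of $L$ are at most $\rho'$ in absolute value.*

*Proof.* The operations and storage were counted in Section 3, and (8) is Lemma 4.

Apply the orthogonal transformations of the run, in exact arithmetic, to the single matrix $B+E$. Call this the *reference process*. In it, the norm of each remaining column is nonincreasing.

At any stage, the remaining matrix of the reference process differs from the represented matrix only by the later perturbations, carried back to that stage. The difference has Frobenius norm at most $\Delta/2$. The error in evaluating a column norm at node $v$ is at most $cf_vu\|B\|_F\le\Delta/2$. Hence each norm tested by the algorithm is within $\Delta$ of the corresponding norm in the reference process.

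A column that survives tour $k$ was tested during that tour and found to be below $\theta_k$. Its reference norm is at most $\theta_k+\Delta$ from then on. The same bound holds for $k=0$ by the choice of $\theta_0$. Taking $k=K$ proves (i).

Suppose that pivot $i$ is chosen during tour $k$. Then $|r_{ii}|\ge\theta_k-\Delta$. Every other remaining column has reference norm at most $\theta_{k-1}+\Delta\le\rho\theta_k+\Delta$. Since $(\rho\theta+\Delta)/(\theta-\Delta)$ decreases for $\theta>\Delta$, (ii) follows. □

In exact arithmetic $\rho'=\rho$, and any $\rho>1$ may be used. At working precision we obtain the following form.

**Corollary 1.** *If $Wu\log(1/u)$ is below a suitable absolute constant, then $O(W\log(1/u))$ operations and $O(Z\log(1/u))$ storage give the product form of an upper trapezoidal $R$ such that*

$$(B+E)\Pi=Q\begin{bmatrix}R\\0\end{bmatrix},\qquad \|E\|_F\le c\sqrt m\,Wu\log(1/u)\,\|B\|_F,\qquad |r_{ij}|\le3|r_{ii}| .$$

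*Proof.* Choose $\theta_0$ between $\|B\|_F$ and $2\|B\|_F$. Put $\bar K=\lceil\log_2(1/u)\rceil$ and $\bar\Delta=c_0\bar KWu\,\theta_0$. Let $\theta_k=2^{-k}\theta_0$, and let $K$ be the last index with $\theta_K\ge4\bar\Delta$. Then $1\le K<\bar K$, so $\Delta\le\bar\Delta$ and $\rho'\le3$. Since $\theta_K<8\bar\Delta$, we have $\|C\|_F\le9\sqrt m\,\bar\Delta$. Absorb $C$ into $E$. □

The entries of the product form are bounded as well. The matrices $T$ have orthonormal rows. By Lemma 2 and Theorem 1, each stored pivot row, divided by its pivot, has norm at most $\rho'\sqrt m$. We next show that the product form can be used stably.

**Theorem 2.** *After any run of $K$ tours with $\varepsilon\le1$, let a system with $\bar R$ or $\bar R^T$ be solved in floating point by substitution with the stored $G$ or $G^T$. The computed solution is exact for an upper triangular matrix $\bar R+\Delta R$, or its transpose. Each row of $\Delta R$ has norm at most $\varepsilon$ times that of the same row of $\bar R$.*

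*Proof.* Substitution is exact for a system in which the coefficients of an equation with $n$ nonzeros have relative errors at most $cnu$ [13, Section 8.1]. In both systems, the equations belonging to states have zero right-hand sides. We may rescale them so that their diagonal coefficients remain equal to one.

The off-diagonal entries in any row or column of $G$ were all created at a single node $v$, and there are $O(Kf_v)$ of them. Hence the computed solution is exact for a version of (7) with two kinds of changes. Each $T$ created at $v$ is changed by at most $cKf_v^3u$ in norm, including the error in storing it. The coefficients of every other equation belonging to $v$ have relative errors at most $cKf_vu$.

At the time of a pivot at $v$, the matrix $\Phi_v$ is, up to permutations, a product of matrices $\mathrm{diag}(I,T_{v'})$, one for each node $v'\ne v$. These have norm at most one. Thus $\Phi_v$ changes by at most

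$$\prod_{v'}(1+cKf_{v'}^3u)-1\le cKWu .$$

The recorded row $(\alpha,r^T)\Phi_v$ has the same norm as $(\alpha,r^T)$, and the bound follows. The perturbed $G$ is triangular in the same ordering, so $\bar R+\Delta R$ is upper triangular. □

We can now return to the normal equations.

**Corollary 2.** *Let $W$ and $Z$ belong to a tree decomposition of the graph of an SOCP, and let $F$ be any scaling matrix of Section 2.2.*

*(a) In exact arithmetic, for any $\rho>1$, one can compute $\Pi^TAFA^T\Pi=LDL^T$ in product form with $|l_{ij}|\le\rho$. The cost is $O(KW)$ operations and $O(KZ)$ storage, where $K=1+\log_\rho\kappa$ and $\kappa$ is the condition number of $AFA^T$.*

*(b) In floating point, take the matrix (2) as input, and suppose that $\zeta=(m+N)Wu\log(1/u)$ is below a suitable absolute constant. At the same cost with $K=\log(1/u)$, one obtains a unit lower trapezoidal $L$ and a positive diagonal $D$ such that*

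$$|l_{ij}|\le3,\qquad \|\Pi^TAFA^T\Pi-LDL^T\|\le c\,\zeta\beta^2 .$$

*Proof.* Use one preliminary tour to pivot on all columns of $B_t$. In exact arithmetic, the remaining matrix has Gram matrix $AFA^T$, by Lemma 1. A second tour finds its largest column norm $\theta_0\le\lambda_{\max}(AFA^T)^{1/2}$. Now run the tours of (6) with $\theta_k=\rho^{-k}\theta_0$. A remaining column always has norm at least $\lambda_{\min}(AFA^T)^{1/2}$, so none is left after $1+\frac12\log_\rho\kappa$ tours. This proves (a).

For (b), follow the preliminary tour by the tours of Corollary 1. The proof of Theorem 1 applies to all pivots after the preliminary tour. Since $\|B\|_F\le\sqrt{N+1}\,\beta$, the total backward error satisfies $\|E\|_F\le c\zeta\beta<\beta$. In particular, the preliminary pivots are nonzero. The subsequent rows give $LDL^T=\Pi^T\Gamma(B+E)\Pi$, where $\Pi$ now orders the columns of $B_y$. Apply Lemma 5 with $\sigma=\beta$ and $\|B_y\|\le\beta$. □

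Neither centrality nor strict complementarity is needed, so the corollary covers the trajectory in [9, Section 5] on which the unpivoted factor diverges. Errors made in forming (2) are simply added to $E$.

### 4.3. A strong rank-revealing factorization

Column pivoting bounds $L$ but allows $L^{-1}$ to be exponentially large, and it can fail to reveal the numerical rank [11]. We now use two tours to select columns that do reveal it at a given tolerance $\delta$.

We need some facts about determinantal processes [14, Section 2]. Let $H$ be symmetric with spectrum in $[0,1]$, and let $I_{S^c}$ be the diagonal matrix with ones outside $S$ and zeros on $S$. Then

$$\pi_H(S)=|\det(H-I_{S^c})|$$

is the unique distribution on subsets $S$ with $\Pr(J\subseteq S)=\det H_{JJ}$ for all $J$. If $M=B^TB$ and $H=M(M+\delta^2I)^{-1}$, then $\pi_H(S)$ is proportional to $\delta^{-2|S|}\det M_{SS}$.

For a set $S$ of independent columns, consider an exact factorization (8), with $E=0$ and with $S$ as the set of pivots. Define

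$$\begin{aligned}\psi_1(S)&=\delta^2\|R_{11}^{-1}\|_F^2+\delta^{-2}\|C\|_F^2,\\ \psi_2(S)&=\|R_{11}^{-1}R_{12}\|_F^2+\|R_{11}^{-1}\|_F^2\,\|C\|_F^2 .\end{aligned}$$

Both are taken to be infinite for a dependent set.

**Lemma 6.** *If $H=M(M+\delta^2I)^{-1}$, the expectations of $\psi_1$ and $\psi_2$ under $\pi_H$ are at most $m$ and $m^2/4$, respectively.*

*Proof.* For $i\in S$ and $j\notin S$, let $a_i=(M_{SS}^{-1})_{ii}$, and let $d_j$ be the squared norm of the column of $C$ belonging to $j$. Removing $i$ multiplies $\det M_{SS}$ by $a_i$, and adding $j$ multiplies it by $d_j$. Exchanging them multiplies it by $(R_{11}^{-1}R_{12})_{ij}^2+a_id_j$ [11, Lemma 3.1].

Thus $\pi_H(S)\psi_1(S)$ is the sum of $\pi_H(J)$ over the sets $J$ obtained from $S$ by one addition or removal. Likewise, $\pi_H(S)\psi_2(S)$ is the sum over the sets obtained by one exchange. When we sum over $S$, each $J$ is counted at most $m$ times in the first case, and at most $|J|(m-|J|)\le m^2/4$ times in the second. □

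For an index $j$, write $H=\begin{bmatrix}h_{jj}&h^T\\h&H'\end{bmatrix}$, and put

$$H^{\rm in}=H'-\frac{hh^T}{h_{jj}},\qquad H^{\rm out}=H'+\frac{hh^T}{1-h_{jj}} .$$

**Lemma 7.** *Let $H$ have order at most $m$ and spectrum in $[\ell,1-\ell]$, where $\ell>0$.*

*(i) The spectra of $H^{\rm in}$ and $H^{\rm out}$ lie in $[\ell,1-\ell]$.*

*(ii) If $j\in S$, then $\pi_H(S)=h_{jj}\,\pi_{H^{\rm in}}(S\setminus\{j\})$. Otherwise $\pi_H(S)=(1-h_{jj})\,\pi_{H^{\rm out}}(S)$.*

*(iii) If $\|\tilde H-H\|\le e$, then $\pi_{\tilde H}(S)\le(1+e/\ell)^m\pi_H(S)$ for every $S$.*

*Proof.* The matrices $H^{\rm in}$ and $I-H^{\rm out}$ are Schur complements of $H$ and $I-H$, which gives (i). Part (ii) is the determinant formula for a Schur complement. For (iii), write

$$H-I_{S^c}=(\tfrac12I-I_{S^c})+(H-\tfrac12I).$$

The first term has all singular values equal to $\frac12$, and the second has norm at most $\frac12-\ell$. Hence $\|(H-I_{S^c})^{-1}\|\le1/\ell$, and the bound on the determinant follows. □

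We assume that a random number, uniform on a grid of spacing $O(u)$ in $[0,1]$, can be drawn at unit cost.

**Theorem 3.** *There is an absolute constant $c_1$ with the following property. Let $0<\varphi<1$ and*

$$c_1m^3Wu/\varphi^2\le\delta/\|B\|_F\le1. \tag{9}$$

*With $O(W)$ floating-point operations and $O(Z)$ storage, one can find a set $S$ that satisfies*

$$\psi_1(S)\le 6m/\varphi,\qquad \psi_2(S)\le 3m^2/(2\varphi) \tag{10}$$

*with probability at least $1-\varphi$. When (10) holds, let $k=|S|$ and $\chi^2=1+3m^2/(2\varphi)$. Then the exact factors belonging to $S$ satisfy*

$$\sigma_i(R_{11})\ge\sigma_i(B)/\chi\quad(1\le i\le k),\qquad \sigma_j(C)\le\chi\,\sigma_{k+j}(B)\quad(1\le j\le m-k). \tag{11}$$

*Proof.* Scale $B$ and $\delta$ so that $\frac14\le\|B\|_F\le1$. Put $\eta=\varphi/(6m)$ and $H_0=M(M+\delta^2I)^{-1}$, and consider

$$Y=[Y_1,Y_2]=\begin{bmatrix}B&0\\ \delta I&\sqrt{1-2\eta}\,I\\0&\sqrt\eta\,I\end{bmatrix}.$$

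Direct calculation gives $\Gamma(Y)=H_\eta:=\eta I+(1-2\eta)H_0$, whose spectrum lies in $[\eta,1-\eta]$. Place the new column and the two new rows associated with column $j$ in the bag of its owner. Bag sizes grow by a factor of at most four.

*The algorithm.* Initialize with $Y$, and eliminate the columns of $Y_1$ in one tour. In a second tour, form (3) for each remaining column $j$ when its owner is the center. With probability $\alpha^2$, put $j$ in $S$ and discard the first row. Otherwise replace that row by $r^T/\sqrt{1-\alpha^2}$ and keep it in the block. In both cases delete column $j$. This takes $O(W)$ operations and $O(Z)$ storage.

If $H$ is the Gram matrix of the represented matrix, then $\alpha^2=h_{jj}$. In exact arithmetic the two outcomes replace $H$ by $H^{\rm in}$ and $H^{\rm out}$, while moves leave it unchanged. By Lemma 7(ii), the exact algorithm samples from $\pi_{H_\eta}$.

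*Rounding errors.* We have $\|Y\|_F\le\sqrt{3m}$, $\sigma_{\min}(Y_1)\ge\delta$ and $\|Y_2\|\le1$. By Lemmas 4 and 5, the Gram matrix after the first tour is within $c\sqrt m\,Wu/\delta$ of $H_\eta$. We regard this as the first perturbation.

Suppose that the spectrum has so far remained in $[\eta/2,1-\eta/2]$. The represented matrix then has norm at most one and Frobenius norm at most $\sqrt m$. As in Lemma 4, the moves and reflections of the second tour perturb its Gram matrix by at most $c\sqrt m\,Wu$ in total. A rescaled row has norm at most one and is computed with relative error at most $cu/\eta$. Hence the norms $e_1,e_2,\ldots$ of all perturbations of the Gram matrix satisfy

$$\sum_te_t\le c\left(\frac{\sqrt m\,Wu}{\delta}+\frac{mu}{\eta}\right)\le\frac{\eta}{10m}.$$

The last inequality follows from (9) and $W\ge m$, if $c_1$ is large enough. By Lemma 7(i) and induction, the spectrum remains in $[\eta/2,1-\eta/2]$ for every sequence of outcomes.

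Fix $S$, and follow the run that outputs $S$. Consider the probability of the outcomes so far, multiplied by $\pi_H$ of the undecided part of $S$, where $H$ is the current Gram matrix. Before the first perturbation this product is $\pi_{H_\eta}(S)$. At the end it is the probability that the algorithm outputs $S$.

An exact decision leaves the product unchanged, by Lemma 7(ii). The $t$-th perturbation multiplies it by at most $(1+2e_t/\eta)^m$, by Lemma 7(iii). Rounding in a random decision multiplies it by at most $1+cu/\eta$. Therefore

$$\Pr(\text{output }S)\le\exp\!\left(\tfrac15+cmu/\eta\right)\pi_{H_\eta}(S)\le2\pi_{H_\eta}(S).$$

*The failure probability.* Sample from $\pi_{H_0}$ and reverse the membership of each index independently with probability $\eta$. The result contains $J$ with probability

$$\sum_{J'\subseteq J}\eta^{|J\setminus J'|}(1-2\eta)^{|J'|}\det(H_0)_{J'J'}=\det(H_\eta)_{JJ},$$

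so it has distribution $\pi_{H_\eta}$. Some reversal occurs with probability at most $m\eta=\varphi/6$. By Lemma 6 and Markov's inequality, (10) fails under $\pi_{H_0}$ with probability at most $\varphi/3$. The algorithm thus fails with probability at most $2(\varphi/3+\varphi/6)=\varphi$.

*The singular values.* We follow [11]. Let $X=R_{11}^{-1}R_{12}$ and $a>\|R_{11}^{-1}\|\,\|C\|$. Then

$$Q^TB\Pi=\begin{bmatrix}R_{11}&0\\0&C/a\end{bmatrix}\begin{bmatrix}I&X\\0&aI\end{bmatrix},\qquad \begin{bmatrix}aR_{11}&0\\0&C\end{bmatrix}=Q^TB\Pi\begin{bmatrix}aI&-X\\0&I\end{bmatrix}.$$

In each block diagonal matrix, the $k$ largest singular values belong to the first block. Both right-hand factors have squared norm at most $1+\|X\|^2+a^2$. Letting $a$ decrease to $\|R_{11}^{-1}\|\,\|C\|$ gives (11). □

One further tour, applied to $B$ and pivoting on $S$, gives the product form. Lemma 4 and Theorem 2 apply to it. In particular, $\Pi\bar R^{-1}$ gives access to the approximate null-space basis $\Pi\begin{bmatrix}-X\\I\end{bmatrix}$ in $O(Z)$ operations per vector. For the exact factors, this basis has condition number at most $\chi$.

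## 5. Two examples

### 5.1. A bounded factor may have to be dense

Let $B$ have variables $x_0,\ldots,x_n$ and rows $ax_0$ and $ax_0+x_j$, $j=1,\ldots,n$, where $a>\rho$. Its graph is a tree, and eliminating $x_0$ last produces no fill in $B^TB$.

If the first pivot is any $x_j$ with $j\ge1$, then $L$ contains the element $a$. Every order with $|l_{ij}|\le\rho$ must therefore begin with $x_0$. The first column of $L$ is then full, and the Schur complement is $I_n-\mathbf 1\mathbf 1^T/(n+1)$.

One elimination step on $I_k-\mathbf 1\mathbf 1^T/(k+1)$ has all multipliers equal to $-1/k$ and leaves $I_{k-1}-\mathbf 1\mathbf 1^T/k$. Hence every subdiagonal element of $L$ is nonzero. Theorem 1 would thus be false for an explicitly stored factor, even when $W=O(m)$.

### 5.2. Exact pivoting is hard

The number of tours grows as $\rho$ tends to one. The next result indicates that the case $\rho=1$ is indeed different. The *orthogonal vectors conjecture* concerns two lists of $n$ vectors in $\{0,1\}^d$. It states that for no $\gamma>0$ can one decide in time $n^{2-\gamma}d^{O(1)}$ whether a vector of the first list is orthogonal to a vector of the second. It follows from the strong exponential time hypothesis [19].

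**Theorem 4.** *Consider matrices with $m$ columns and entries of $O(\log m)$ bits, given with a tree decomposition having $O(m)$ bags of size at most $f$. Suppose that, for some $\gamma>0$, an order in which every pivot column has the largest remaining norm can always be found in $m^{2-\gamma}f^{O(1)}$ bit operations. Then the orthogonal vectors conjecture is false.*

*Proof.* Let the lists be $a_1,\ldots,a_n$ and $b_1,\ldots,b_n$, with all vectors nonzero. Append a coordinate equal to zero in every $a_i$ and to one in every $b_t$. Let $d\ge2$ be the new dimension, and normalize the vectors. Every nonzero squared inner product is at least $g=1/d^2$, and no two of the $b_t$ are orthogonal.

Extend each $b_t$ to an orthonormal basis, called *group $t$*, with $b_t$ as its *leader*. Let $V$ be the matrix whose $m=n(d+1)$ columns $z_k$ are the vectors of all groups and the vectors $a_i$. Put $h_k=0$ for the $a_i$. Put $h_k=-gt/(4n)$ for the members of group $t$, and add $g/2$ for its leader. Let $\tau=g/(100nm^2)$ and

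$$B=\begin{bmatrix}\sqrt\tau\,V\\ \mathrm{diag}\big(\sqrt{1-\tau+\tau^2h_k}\big)\end{bmatrix}.$$

This matrix has a path decomposition with $m$ bags of size $d+2$.

We have $\|B^TB-I\|\le2\tau m$, so the inverse of every principal submatrix of $B^TB$ is within $4\tau m$ of $I$. After a set $S$ has been eliminated, the squared norm of column $k$ is therefore

$$1+\tau^2\Big(h_k-\sum_{s\in S}(z_s^Tz_k)^2+e_k\Big),\qquad |e_k|\le4\tau m^2=\frac{g}{25n}.$$

Call $h_k-\sum_{s\in S}(z_s^Tz_k)^2$ the *score* of column $k$. A difference of $g/(4n)$ in the scores decides a comparison of norms. This remains true after $B$ is rounded to $O(\log m)$ bits, since $B$ is well conditioned and the margin is inverse polynomial in $m$.

Suppose that exactly the groups $1,\ldots,t-1$ have been eliminated. They lower every score by $t-1$, and we disregard this common term. The next pivot is the leader $b_t$. After it has been eliminated, the scores are as follows.

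- The other members of group $t$ have score $-gt/(4n)$, and keep it while that group is eliminated.
- The members of later groups have scores lower than this by at least $g/(4n)$.
- A vector $a_i$ has score zero if it is orthogonal to $b_t$, and at most $-g$ otherwise.

If some $a_i$ is orthogonal to $b_t$, such a vector is the next pivot. Otherwise group $t$ is completed first. By induction, all the $a_i$ come last in the pivot order exactly when there is no orthogonal pair. The assumed algorithm would decide this in time $n^{2-\gamma'}d^{O(1)}$ for some $\gamma'>0$. □
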